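# Does a Safe Target Return Exist? Sharp Noise Amplification in Return-Conditioned Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy conditioned on target reward and cost returns can be deployed by tuning its targets online, starting from one that is known to be safe. We ask whether a safe target must exist when the data come from a safe policy, the transitions are deterministic, and rewards and costs carry only small noise. It need not, and we determine by how much it can fail. Suppose the policy is conditioned on $m$ returns, and the noise is Gaussian with covariance between $\sigma^2I$ and $\kappa\sigma^2I$. Over horizon $H$, the worst-case gap between a well-covered target and the actual return is $\Theta(\sigma H^{\gamma/2})$. The exponent is $\gamma=m\kappa/(m+\kappa-1)$ if the covariance depends only on time, and $\gamma=\kappa$ if it also depends on states and actions. Whenever $\gamma>1$, a single instance with nearly Gaussian logged returns attains this rate at all targets, and every target is unsafe. Blurring the return labels at scale $\sigma\sqrt H$ removes the amplification, and no smaller scale does.

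## 1 Introduction

Return-conditioned supervised learning (RCSL) trains a policy to imitate logged actions given the return that followed them [2]. In safe reinforcement learning (RL), the policy receives a pair $z=(R,G)$ of target reward and cost returns [3]. One trained model then offers a family of policies indexed by two numbers.

Wachi et al. [1] build an end-to-end safety guarantee on this family. Their method, PLS, models the map from target to actual returns by a Gaussian process and searches over targets by safe Bayesian optimization. They bound the bias of this map by extending earlier theory in two directions: to several returns, and to small continuous noise in rewards and costs. The search needs a *safe seed*, that is, a target known to satisfy the constraint. They assume one (their Assumption 7), on the grounds that conservative targets should supply it.

We show that the two extensions interact, and that together they can destroy the seed. Summing $H$ independent noise terms of size $\sigma$ gives an error of order $\sigma\sqrt H$. A return-conditioned policy also reacts to the noise, and its reactions can compound.

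**Our contributions.** We determine the worst-case gap $\Theta(\sigma H^{\gamma/2})$ between target and actual returns, for fixed dimension $m$ and noise condition number $\kappa$.

| Noise covariance depends on | Conditioned returns | Exponent $\gamma$ |
|---|---|---|
| time | one | $1$ |
| time | reward and cost | $2\kappa/(\kappa+1)$ |
| time | $m$ | $m\kappa/(m+\kappa-1)$ |
| time, state and action | any number | $\kappa$ |

The upper bounds follow from one inequality, whose constant is optimal for every time-dependent Gaussian noise schedule (Theorems 1 and 2). It needs no regularity assumption on the return density and depends only logarithmically on coverage. The lower bound holds at all targets simultaneously, so tuning cannot avoid it (Theorem 3). Both bounds allow blurred labels, which identifies the amount of blur needed to recover a safe seed (Section 6).

## 2 Related Work

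**Alignment of target and actual returns.** Brandfonbrener et al. [4] bound the shortfall of RCSL by $\epsilon(1/\alpha+2)H^2$. Here $\epsilon$ is the per-step probability of any deviation from deterministic rewards and transitions, and $\alpha$ is the probability of hitting the target exactly. Bai et al. [5] give a reward–cost version. Continuous noise has $\epsilon=1$ and $\alpha=0$, so these results do not apply to it.

The closest result is Theorem 5 of [1]. For deterministic transitions and noise of radius $\delta$, it gives the bound $(2\bar C\delta+H^2c(\delta))/\eta$. Here $\eta$ is the return density at the target, while $\bar C$ and $c(\cdot)$ bound the size and modulus of continuity of that density over all histories. Our bounds remove these last two quantities and replace $1/\eta$ by $\sqrt{\log(1/\eta)}$. Unlike [1, 4, 5], we do not allow occasional random transitions.

**Failures of return conditioning.** RCSL is known to mistake luck for skill [6, 7, 8], and [4] gives an example in which no target is near-optimal. On the other hand, conditioning on a binary success event never lowers its probability [9]. For a binary cost, a safe behavior policy therefore yields a safe target. We study the stronger failure in which every target is far worse than the behavior policy, and find its rate. Empirically, large reward targets can raise the actual cost [3], and on some tasks every cost target tested violates the budget [11]. We do not claim that our mechanism explains those experiments.

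**Techniques.** Safe seeds are standard in safe Bayesian optimization [12]. Our upper bound combines three known tools: the monotonicity behind reward-weighted imitation [9, 10], a Lipschitz estimate for Gaussian mixtures (cf. [13]), and concentration of Lipschitz functions [14, 15]. Adding noise to conditioning variables is an established regularizer [16].

## 3 Problem Statement

An episode has $H$ steps, a fixed initial state $s_1$, and deterministic transitions. State and action spaces are arbitrary standard Borel spaces. At step $t$, the agent takes action $a_t$ and observes
$$q_t=\hat q_t(s_t,a_t)+\text{noise}\in\mathbb R^m .$$
The last coordinate is the safety cost, so $m=2$ is the reward–cost setting. The context $x_t$ consists of $s_t$ and all earlier states, actions and observations.

The return is $\widehat Z=\sum_tq_t$, and its last coordinate is $\widehat G$. A policy $\pi$ is *safe* at threshold $b$ if $J_g(\pi):=\mathbb E^\pi[\widehat G]\le b$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_T^2:=x^\top T^{-1}x$, and $\phi_T$ for the density of $\mathcal N(0,T)$.

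**Dataset.** Episodes are logged by a behavior policy $\beta$. As in [1], it may use past states and actions, but not past rewards or costs. An *instance* is an environment together with such a policy.

**Noise classes.** Fix $\sigma>0$ and $\kappa\ge1$. Given the past and the current action, let the noise be $\mathcal N(0,\Sigma_t)$ with $\sigma^2I\preceq\Sigma_t\preceq\kappa\sigma^2I$. In class $\mathsf T$, the matrix $\Sigma_t$ depends only on $t$. In class $\mathsf S$, it may also depend on $(s_t,a_t)$. Set
$$\gamma:=\frac{m\kappa}{m+\kappa-1}\quad\text{for }\mathsf T,\qquad\gamma:=\kappa\quad\text{for }\mathsf S .$$

**Goal.** Let $\beta_z$ be the policy conditioned on target $z$, defined next. We seek the worst-case distance between $z$ and the return of $\beta_z$. We also seek the worst-case value of $\inf_zJ_g(\beta_z)-J_g(\beta)$, which is the safety margin that $\beta$ needs for a safe seed to be guaranteed.

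## 4 Preliminaries

### 4.1 Return-Conditioned Supervised Learning

Label each logged episode by $Z$, the sum of $\widehat Z$ and an independent $\mathcal N(0,h^2I)$ vector. Ordinary RCSL has *bandwidth* $h=0$. Let $f(z\mid x)$ and $f(z\mid x,a)$ be the conditional densities of $Z$ under $\beta$. The population solution of RCSL is
$$\mathrm d\beta_z(a\mid x)=\frac{f(z\mid x,a)}{f(z\mid x)}\,\mathrm d\beta(a\mid x).\tag{1}$$
In all our settings these densities are Gaussian mixtures, so (1) is defined for every $z\in\mathbb R^m$. The *coverage* of $z$ is $\eta_z:=f(z\mid s_1)$. For $h=0$, the difference $\mathbb E^{\beta_z}[\widehat Z]-z$ is the RCSL bias term of [1], which additional data cannot reduce.

### 4.2 Safety Issues of Joint Conditioning

Take $H=m=2$. The first step has no choice and gives $q_1\sim\mathcal N(0,I)$. At the second, $\beta$ draws $a\sim\mathcal N(0,1)$ and receives
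$$q_2=\big(\epsilon(a+n_1),\ a+n_2\big),$$
where $n_1,n_2$ are independent standard normals. Given $q_2=(x,y)$, the mean of $a$ is $(x/\epsilon+y)/3$. Hence
$$J_g(\beta_{(R,G)})=\frac{R/\epsilon+G}{3}.$$
The target $(1,0)$ lies within one standard deviation of the mean logged return, yet its cost is $1/(3\epsilon)$. Conditioning on the cost alone would give $J_g=G/2=0$.

This example has condition number $\epsilon^{-2}$. We will see that over a long horizon, any fixed condition number above one permits unbounded amplification.

## 5 Sharp Relations Between Target and Actual Returns

We begin with a noise model that contains both classes. Call a random vector $\zeta$ *$\delta$-concentrated* if
$$\mathbb E\,e^{\lambda(F(\zeta)-\mathbb EF(\zeta))}\le e^{\lambda^2\delta^2/2}$$
for every real $\lambda$ and every 1-Lipschitz $F$. This holds if $|\zeta|\le\delta$, by Hoeffding's lemma. It also holds if $\zeta$ is Gaussian with covariance at most $\delta^2I$, by Gaussian concentration [15].

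**Assumption 1 (Additive noise).** The noise at step $t$ is $\zeta_t+w_t$. Given the past and $a_t$, these two vectors are independent. The first is $\delta$-concentrated, with a law depending only on $(t,s_t,a_t)$. The second is $\mathcal N(0,N_t)$ for a deterministic $N_t\succeq0$. The matrices $T_t:=h^2I+\sum_{i=t}^HN_i$ are positive definite for $t\le H$.

**Theorem 1 (Amplification factor).** *Under Assumption 1, define*
$$\Lambda:=\prod_{t=1}^{H-1}\lambda_{\max}(T_{t+1}^{-1}T_t)\ \prod_{t=1}^H\Big(1+\frac{\delta^2}{\lambda_{\min}(T_t)}\Big),\qquad\psi(z):=-2\log\Big(\eta_z\sqrt{\det(2\pi T_1)}\Big)\ge0 .$$
*Then, for every $z\in\mathbb R^m$,*
$$\mathbb E^{\beta_z}\|\widehat Z-z\|_{T_H}^2\le\Lambda\,\big(m+\psi(z)\big).$$
*When $\delta=0$, the factor $\Lambda$ cannot be reduced, for any choice of $h,N_1,\dots,N_H$.*

The proof is in Appendix A. Intuitively, $\beta_z$ measures its distance from the target in units of the noise still to come. It will exchange a small miss in a quiet direction for a larger miss in a noisy one. Once that noise has passed without closing the gap, the policy faces the same exchange from further away. The factor $\Lambda$ compounds these exchanges.

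To state the resulting rates, define
$$M:=\frac{\sigma^2H}{\sigma^2+h^2},\qquad\ell(z):=-2\log\big(\eta_z(2\pi\sigma^2H)^{m/2}\big).$$
Ordinary RCSL has $M=H$. A target is *well covered* if $\ell(z)=O(1)$.

**Theorem 2 (Upper bound).** *For every instance in $\mathsf T$ or $\mathsf S$, every $h\le\sigma\sqrt H$ and every $z$,*
$$\mathbb E^{\beta_z}|\widehat Z-z|^2\le\kappa(4\kappa)^\gamma\,\sigma^2H\,M^{\gamma-1}\big(m+\ell(z)\big).$$

The proof is in Appendix B. If $\gamma=1$, an environment with one action already attains the order $\sigma^2H$. Our main result covers all remaining cases.

**Theorem 3 (No safe target).** *Fix either class with $\gamma>1$, and fix $\varepsilon\in(0,1/2)$. There are $c,M_0>0$, depending only on $(m,\kappa,\varepsilon)$, such that whenever $M\ge M_0$ the class contains an instance with the following properties.*

1. *The logged labels are nearly Gaussian. For some $V\in[\sigma^2H,2\sigma^2H]$,*
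$$|\eta_z/\phi_{VI}(z)-1|\le\varepsilon\quad\text{for all }z .$$
*In particular, $|J_g(\beta)|\le\sigma\sqrt H$.*
2. *For every $z\in\mathbb R^m$, with $D(z):=c\,M^{(\gamma-1)/2}(\sigma\sqrt H+|z|)$,*
$$J_g(\beta_z)\ge D(z)\qquad\text{and}\qquad\mathbb P^{\beta_z}\big(\widehat G\ge D(z)\big)\ge1-\varepsilon .$$

The proof is in Appendix C. In this instance, $\ell(z)\le(m+2)\log2+|z|^2/(\sigma^2H)$, and $D(z)\ge2|z|$ for large $M$. Theorem 2 is therefore tight up to a constant at every target at once, even for the bias of the expected cost.

**Remark 1 (Size of the effect).** Let $h=0$. If $\gamma>2$, the bias exceeds the sum of the magnitudes of all noise terms, which has order $\sigma H$. This happens in $\mathsf S$ when $\kappa>2$. It happens in $\mathsf T$ with one reward and two costs when $\kappa>4$.

**Remark 2 (Context length).** The behavior policy in Theorem 3 is Markov. Thus $\beta_z$ depends only on the state and the return-to-go, and the result holds for every context length.

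## 6 Existence of Safe Seeds

### 6.1 The Required Safety Margin

Take $h=0$ in Theorem 3 and any threshold with $\sigma\sqrt H\le b<c\sigma H^{\gamma/2}$. The behavior policy is then safe, but no target and no random mixture of targets is safe. The next result shows that this margin has the right order.

**Corollary 1 (Sufficient margin).** *In the setting of Theorem 2, suppose $Z$ has finite covariance $C$ under $\beta$. Then*
$$\inf_zJ_g(\beta_z)-J_g(\beta)\le\sigma\sqrt H\,M^{(\gamma-1)/2}\sqrt{\kappa(4\kappa)^\gamma\Big(2m+\log\det\frac{C}{\sigma^2H}\Big)} .$$

*Proof.* Draw the target from the law of $Z$. Its cost coordinate has mean $J_g(\beta)$. The Gaussian law maximizes entropy at a given covariance, so $\mathbb E\,\ell(Z)\le m+\log\det(C/(\sigma^2H))$. Average Theorem 2 over the target and apply the Cauchy–Schwarz inequality. ∎

The instance of Theorem 3 has $C\preceq3\sigma^2HI$, so it matches Corollary 1 up to a constant.

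**Remark 3 (Role of the reward target).** Take that instance in class $\mathsf T$ with $m=2$, and condition only on the cost. Theorem 2 now applies with $m=\gamma=1$, so the target $G=0$ has cost $O(\sigma\sqrt H)$. With the same environment and data, adding a reward target of any value raises the cost to $\Omega(\sigma H^{\kappa/(\kappa+1)})$.

### 6.2 Recovering a Seed by Blurring the Labels

For $\gamma>1$, Theorems 2 and 3 show that the worst-case gap at well-covered targets is $O(\sigma\sqrt H)$ exactly when $M=O(1)$. This requires $h=\Omega(\sigma\sqrt H)$. A bandwidth of the corresponding order also works for non-Gaussian noise, including the bounded noise of [1].

**Corollary 2 (Blurred labels).** *Suppose Assumption 1 holds with all $N_t=0$ and $h=\delta\sqrt H>0$. Let $\omega_z:=\mathbb E^\beta\exp(-|\widehat Z-z|^2/(2h^2))$. Then*
$$\mathbb E^{\beta_z}|\widehat Z-z|^2\le e\,\delta^2H\big(m+2\log(1/\omega_z)\big).$$

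*Proof.* In Theorem 1, $T_t=h^2I$, $\Lambda=(1+1/H)^H\le e$ and $\psi(z)=2\log(1/\omega_z)$. ∎

This bound can be evaluated offline. Fix a finite candidate set $\mathcal Z$, and let $\hat\omega_z$ be the empirical version of $\omega_z$ from $n$ logged episodes. Put
$$\underline\omega_z:=\hat\omega_z-\sqrt{\log(|\mathcal Z|/\Delta)/(2n)} .$$
By Hoeffding's inequality, $\omega_z\ge\underline\omega_z$ for all candidates with probability at least $1-\Delta$. On that event, a candidate with cost coordinate $G$ is safe whenever $\underline\omega_z>0$ and
$$G+\delta\sqrt{eH\big(m+2\log(1/\underline\omega_z)\big)}\le b .$$

## 7 Conclusion

Deterministic dynamics, safe data and well-covered targets do not ensure that a return-conditioned policy has a safe target. Conditioning can amplify reward and cost noise by a power of the horizon. We found that power in terms of the number of returns and the noise condition number, along with the label bandwidth needed to remove it.

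**Limitations.** Our results concern the population policy (1), and we report no experiments. The instance in Theorem 3 has unbounded rewards and costs, and it uses actions that are rare under $\beta$. A trained model inherits its behavior only to the extent that it reproduces (1) on those actions. Our upper bounds require deterministic transitions.

# Appendix

## A Proof of Theorem 1

For a law $\nu$ on $\mathbb R^m$ and $T\succ0$, define
$$\Psi_T(y;\nu):=-2\log\mathbb E_{Y\sim\nu}\,e^{-\|y-Y\|_T^2/2}=\min_\rho\Big\{\mathbb E_{Y\sim\rho}\|y-Y\|_T^2+2D_{\rm KL}(\rho\|\nu)\Big\}.\tag{2}$$
The equality is the Gibbs variational principle.

**Lemma 1.** *The following hold.*

(a) *If $\zeta$ is $\delta$-concentrated, $\varrho:=\delta^2/\lambda_{\min}(T)$, and $\bar\Psi:=-2\log\mathbb E\,e^{-\Psi_T(y-\zeta;\nu)/2}$, then*
$$\mathbb E\,\Psi_T(y-\zeta;\nu)+m\le(1+\varrho)(\bar\Psi+m).$$

(b) *If $T=T'+N$ with $T'\succ0$, $w\sim\mathcal N(0,N)$, and $\lambda:=\lambda_{\max}(T'^{-1}T)$, then*
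$$\mathbb E\,\Psi_{T'}(y-w;\nu)+m\le\lambda\big(\Psi_T(y;\nu)+m\big).$$

*Proof.* (a) Use the minimizer of (2) at $y$ as a candidate at $y'$. Minkowski's inequality gives
$$\Psi_T(y';\nu)\le\big(\Psi_T(y;\nu)^{1/2}+\|y-y'\|_T\big)^2 .$$
Thus $F(\zeta):=\Psi_T(y-\zeta;\nu)^{1/2}$ is $\lambda_{\min}(T)^{-1/2}$-Lipschitz. For every real $u$, the inequality $-F^2/2\le u^2/2-uF$ yields
$$e^{-\bar\Psi/2}=\mathbb E\,e^{-F^2/2}\le\exp\big((1+\varrho)u^2/2-u\,\mathbb EF\big).$$
Optimizing over $u$ gives $(\mathbb EF)^2\le(1+\varrho)\bar\Psi$. Concentration also gives $\operatorname{Var}F\le\varrho\le m\varrho$. Adding these bounds proves (a).

(b) We have $\lambda\ge1$, $\|x\|_{T'}^2\le\lambda\|x\|_T^2$ and $\operatorname{tr}(T'^{-1}N)\le m(\lambda-1)$. Use the minimizer $\rho$ for $\Psi_T(y;\nu)$ as a candidate for every $w$. Then
$$\mathbb E\,\Psi_{T'}(y-w;\nu)\le\mathbb E_\rho\|y-Y\|_{T'}^2+\operatorname{tr}(T'^{-1}N)+2D_{\rm KL}(\rho\|\nu)\le\lambda\Psi_T(y;\nu)+m(\lambda-1).\qquad∎$$

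### A.1 The inequality

Let $Y:=\sum_t(\hat q_t(s_t,a_t)+\zeta_t)$ and $W_t:=\sum_{i\le t}w_i$. Under $\beta$, the process $(a_t,\zeta_t)_t$ is independent of $(w_t)_t$.

Define $\Psi_t$, $\Psi_t'$ and $\Psi_t''$ as $\Psi_{T_t}(z-W_{t-1};\nu)$, where $\nu$ is the law of $Y$ under $\beta$ given, respectively,
$$(a_{<t},\zeta_{<t}),\qquad(a_{\le t},\zeta_{<t}),\qquad(a_{\le t},\zeta_{\le t}).$$
Future states and actions under $\beta$ do not depend on past noise. Therefore
$$f(z\mid x_t)=\frac{e^{-\Psi_t/2}}{\sqrt{\det(2\pi T_t)}},\qquad f(z\mid x_t,a_t)=\frac{e^{-\Psi_t'/2}}{\sqrt{\det(2\pi T_t)}} .$$
In particular, $\Psi_1=\psi(z)\ge0$.

Now run $\beta_z$ and reveal $a_t$, $\zeta_t$, $w_t$ in this order. Each expectation below is conditional on what was revealed before.

- **The action.** By (1), $\mathbb E\Psi_t'=\Psi_t-2D_{\rm KL}(\beta_z(x_t)\|\beta(x_t))\le\Psi_t$.
- **The vector $\zeta_t$.** It has the same conditional law as under $\beta$, and it only translates the conditional law of $Y$. Since $e^{-\Psi_t'/2}=\mathbb E\,e^{-\Psi_t''/2}$, Lemma 1(a) gives $\mathbb E\Psi_t''+m\le(1+\delta^2/\lambda_{\min}(T_t))(\Psi_t'+m)$.
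- **The vector $w_t$, for $t<H$.** Lemma 1(b) gives $\mathbb E\Psi_{t+1}+m\le\lambda_{\max}(T_{t+1}^{-1}T_t)(\Psi_t''+m)$.

Iterating gives $\mathbb E^{\beta_z}\Psi_H''+m\le\Lambda(m+\psi(z))$. After $\zeta_H$ is revealed, $Y$ is known, so $\Psi_H''=\|z-W_{H-1}-Y\|_{T_H}^2$. Hence
$$\mathbb E^{\beta_z}\|\widehat Z-z\|_{T_H}^2=\mathbb E^{\beta_z}\Psi_H''+\operatorname{tr}(T_H^{-1}N_H)\le\Lambda(m+\psi(z)).$$

### A.2 Optimality of the factor

Let $\delta=0$ and fix $\epsilon\in(0,1)$. For $t<H$, choose $u_t\ne0$ with $\|u_t\|_{T_{t+1}}^2=\lambda_{\max}(T_{t+1}^{-1}T_t)\|u_t\|_{T_t}^2$. Choose any $u_H\neq0$. Scale these vectors so that
$$\|u_1\|_{T_1}=1,\qquad\|u_{t+1}\|_{T_{t+1}}^2=(1-\epsilon)\|u_t\|_{T_{t+1}}^2 .$$
Then $\|u_H\|_{T_H}^2=(1-\epsilon)^{H-1}\Lambda$.

At each step $t+1\in\{2,\dots,H\}$, an agent that has not yet stopped may stop, which fixes $Y=Lu_t$. Never stopping gives $Y=Lu_H$. The vector $Y$ is paid at the last step, and $\beta$ makes the $H$ outcomes equally likely.

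For $z=0$, we have $\psi(0)\le L^2+2\log H$. By (1), the conditional probability of stopping at step $t+1$ is at most
$$\exp\Big(-\tfrac12\|W_t+Lu_t\|_{T_{t+1}}^2+\tfrac12\|W_t+Lu_{t+1}\|_{T_{t+1}}^2\Big).$$
For each $W_t$, this tends to zero as $L\to\infty$. So $\widehat Z/L\to u_H$ in probability under $\beta_0$. By Fatou's lemma, any valid factor is at least $(1-\epsilon)^{H-1}\Lambda$. Let $\epsilon\to0$. ∎

## B Proof of Theorem 2

Rescale so that $\sigma=1$. Then $1+h^2=H/M$ and $h^2\le H$. In both cases below, $T_1\succeq HI$, so $\psi\le\ell$.

**Class $\mathsf S$.** Take $N_t=I$ and $\zeta_t\sim\mathcal N(0,\Sigma_t-I)$, so that $\delta^2=\kappa-1$. With $r:=(H+h^2)/(1+h^2)\le2M$,
$$\Lambda=r\prod_{n=1}^H\Big(1+\frac{\kappa-1}{n+h^2}\Big)\le r\cdot\kappa\exp\Big((\kappa-1)\sum_{n=2}^H\frac1{n+h^2}\Big)\le\kappa r^\kappa .$$
Since $T_H=(H/M)I$, Theorem 1 gives the claim.

**Class $\mathsf T$.** Take $N_t=\Sigma_t$ and $\delta=0$. Since $T_H\preceq\kappa(H/M)I$, the following lemma completes the proof.

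**Lemma 2.** *If $I\preceq N_t\preceq\kappa I$ and $h^2\le H$, then*
$$\prod_{t<H}\lambda_{\max}(T_{t+1}^{-1}T_t)\le(4\kappa M)^{m\kappa/(m+\kappa-1)} .$$

*Proof.* The case $H=1$ is immediate because $M\ge1/2$. Otherwise, we split $T_t=c_tI+U_t$ backwards in time. Start from $c_H=(1+h^2)/2$, so that $U_H\succeq c_HI$. Given the split at $t+1$, put
$$\mu:=\lambda_{\max}(T_{t+1}^{-1}N_t),\quad\theta:=\min\{1,\mu c_{t+1}\},\quad c_t:=c_{t+1}+\theta,\quad U_t:=U_{t+1}+N_t-\theta I .$$
The $t$-th factor of the product is $1+\mu$. Let $x:=\theta/c_{t+1}\le\mu$ and $p:=\lambda_{\max}(U_{t+1}^{-1}(N_t-\theta I))$.

Choose a unit vector $v$ with $n:=v^\top N_tv=\mu(c_{t+1}+v^\top U_{t+1}v)$. Then
$$p\ge\frac{n-\theta}{v^\top U_{t+1}v}\ge\mu .$$
We claim that
$$\frac1\mu\ge\frac1\kappa\cdot\frac1x+\Big(1-\frac1\kappa\Big)\frac1p .\tag{3}$$
If $\theta=\mu c_{t+1}$, this follows from $x=\mu\le p$. If $\theta=1$, then
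$$\frac1\mu=\frac{c_{t+1}+v^\top U_{t+1}v}{n}\ge\frac1n\cdot\frac1x+\Big(1-\frac1n\Big)\frac1p ,$$
and (3) follows from $n\le\kappa$ and $x\le p$.

The function $s\mapsto1/\log(1+1/s)=\int_0^1s^{1-u}(s+1)^u\,\mathrm du$ is increasing and concave. Applying it to (3) gives
$$\log(1+\mu)\le\mathcal H\big(\log(1+x),\log(1+p)\big),\qquad\mathcal H(X,P):=\Big(\frac1{\kappa X}+\frac{1-1/\kappa}{P}\Big)^{-1}.$$
Here $1+x=c_t/c_{t+1}$ and $1+p\le\det U_t/\det U_{t+1}$. The harmonic mean $\mathcal H$ is monotone, concave and homogeneous of degree one, hence superadditive. Summing over $t$ bounds the logarithm of the product by
$$\mathcal H\Big(\log\frac{c_1}{c_H},\ \log\frac{\det U_1}{\det U_H}\Big)\le\mathcal H(1,m)\log(4\kappa M),$$
where we used $T_1\preceq2\kappa HI=4\kappa Mc_HI$. Finally, $\mathcal H(1,m)=m\kappa/(m+\kappa-1)$. ∎

## C Proof of Theorem 3

Again let $\sigma=1$. The instance has two components. One continuous action, once conditioned on the target, approximately reveals the return-to-go. A *ladder* of stop-or-continue decisions then leads the policy away from the revealed point.

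### C.1 The ladder

Put $\bar\kappa:=\kappa/\gamma$. This equals $(m+\kappa-1)/m$ in class $\mathsf T$ and $1$ in class $\mathsf S$. Let
$$k_*:=1+\frac{h^2}{\bar\kappa m},\qquad\alpha:=\min\Big\{\frac12,\frac{\gamma-1}4\Big\}.$$
Given $k_0$ such that $k_0-k_*$ is a positive integer, define
$$\rho_i:=k_0/k_i,\qquad l_i:=\min\big\{\lceil k_i\rho_i^{-\alpha}/2\rceil,\ k_i-k_*\big\},\qquad k_{i+1}:=k_i-l_i ,$$
until the index $i_*$ with $k_{i_*}=k_*$.

The ladder consists of cycles $i=0,\dots,i_*-1$, followed by $m$ closing steps. Cycle $i$ has $m$ blocks of $l_i$ steps each, and these blocks are assigned the coordinate directions $e_1,\dots,e_m$ in order. Number all blocks $1,\dots,K$, where $K=mi_*$, and let $d_j$ be the direction of block $j$. Thus $d_K=e_m$ is the cost direction.

At the first step of block $j+1$, an agent that has not yet stopped may stop *at rung $j$*. An agent that never stops ends at rung $K$. The episode runs to step $H$ in either case. The noise covariances are as follows.

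- In class $\mathsf T$, each step of block $j$ has covariance $I+(\kappa-1)d_jd_j^\top$.
- In class $\mathsf S$, block steps have covariance $\kappa I$ before the agent stops, and $I$ from the stopping step onward.
- In both classes, the closing steps have covariance $\bar\kappa I$.

Consider the sum of the label noise and all noise after block $j$. Let $A_j$ be its covariance when the agent ends at rung $j$, and $B_j$ its covariance when the agent ends at rung $j+1$. These matrices are diagonal, with
$$A_0=\bar\kappa mk_0I,\qquad A_K=\bar\kappa mk_*I,\qquad B_j\preceq\kappa A_j .$$
If block $j+1$ lies in cycle $i$, then in both classes
$$mk_{i+1}I\preceq A_j,B_j\preceq\kappa mk_iI,\qquad A_{j+1}\preceq\bar\kappa mk_iI,\qquad d_{j+1}^\top(B_j-A_{j+1})d_{j+1}=\kappa l_i .\tag{4}$$

**Lemma 3.** *There are $c_0\in(0,1]$, depending only on $(m,\kappa)$, and positive multiples $u_j$ of $d_j$ for $1\le j\le K$, such that $|u_K|\ge c_0(k_0/k_*)^{(\gamma-1)/2}$ and*
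$$\|u_j+y\|_{A_j}^2-\|u_{j+1}+y\|_{B_j}^2\ge\frac{c_0}{k_0}\big(|u_{j+1}|^2+j+1\big)\tag{5}$$
*for every unit vector $u_0$, every $0\le j<K$ and every $|y|\le c_0$.*

*Proof.* In this proof, $c$ and $C$ denote positive constants depending only on $(m,\kappa)$.

Let $\epsilon_i:=l_i/k_i$. Since $l_i\le\min\{k_i/2+1,\,k_i-1\}$, we have $\epsilon_i\le3/4$. Comparison with integrals gives
$$\sum_i\epsilon_i^2\le\sum_i(k_i-k_{i+1})\Big(\frac{k_i^{\alpha-1}}{2k_0^\alpha}+\frac1{k_i^2}\Big)\le\frac1{2\alpha}+1 .$$
Every cycle except possibly the last has $\epsilon_i\ge\rho_i^{-\alpha}/2$. Hence the numbers $\theta_i:=\rho_i^{-2\alpha}/4\le1/4$ satisfy $\sum_i\theta_i\le C$.

*Definition and growth.* Write $r_j:=\|u_j\|_{A_j}$, so that $r_0^2=1/(\bar\kappa mk_0)$ for every unit $u_0$. When block $j+1$ lies in cycle $i$, fix the length of $u_{j+1}$ by $\|u_{j+1}\|_{B_j}=(1-\theta_i)r_j$. By (4),
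$$r_{j+1}^2=(1-\theta_i)^2r_j^2\,\frac{d_{j+1}^\top B_jd_{j+1}}{d_{j+1}^\top A_{j+1}d_{j+1}}\ge(1-\theta_i)^2\Big(1+\frac{\gamma\epsilon_i}m\Big)r_j^2 .$$
For $0\le\epsilon\le3/4$, we have $m\log(1+\gamma\epsilon/m)\ge-\gamma\log(1-\epsilon)-C\epsilon^2$. Also $\prod_{i'<i}(1-\epsilon_{i'})=1/\rho_i$. The two summability bounds therefore give
$$r_j^2\ge c\,\rho_i^\gamma/k_0\qquad\text{whenever }j\ge mi .\tag{6}$$
In particular, $|u_K|^2=\bar\kappa mk_*r_K^2\ge c(k_0/k_*)^{\gamma-1}$.

*Perturbation.* Let block $j+1$ lie in cycle $i$. By (4) and $k_{i+1}\ge k_i/4$, both $\|y\|_{A_j}$ and $\|y\|_{B_j}$ are at most $2|y|\sqrt{\rho_i/k_0}$. By (6) and $4\alpha\le\gamma-1$, we have $\theta_ir_j\ge c\sqrt{\rho_i/k_0}$. For small $c_0$, both norms are thus at most $\theta_ir_j/4$. The left side of (5) is then at least
$$r_j^2\big[(1-\theta_i/4)^2-(1-3\theta_i/4)^2\big]\ge\theta_ir_j^2/2 .$$

*Comparison with the right side.* By (4) and $2\alpha\le1$,
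$$|u_{j+1}|^2\le\kappa mk_0r_j^2/\rho_i\le Ck_0\theta_ir_j^2 .$$
Moreover, $\log\rho_i\ge\sum_{i'<i}\epsilon_{i'}\ge i\rho_i^{-\alpha}/2$, so $i\le(2/\alpha)\rho_i^{2\alpha}$. With (6), this gives
$$j+1\le m(i+1)\le C\rho_i^{2\alpha}\le C\rho_i^{\gamma-2\alpha}\le Ck_0\theta_ir_j^2 .$$
Decreasing $c_0$ if necessary proves (5). ∎

### C.2 The instance

Let $\vartheta\in(0,1/(8\kappa))$ be a constant depending on $(m,\kappa,\varepsilon)$, to be fixed in Section C.4. The constant $M_0$ is chosen last. Set $H_2:=\lfloor\vartheta H\rfloor$, and let $k_0$ be the largest element of $k_*+\mathbb Z$ not exceeding $c_0H_2/(10\kappa m)$.

We have $k_*\le H/M$ and $H\ge M$. For large $M_0$, it follows that $k_0/k_*\ge c'M\ge2$, where $c'>0$ depends only on $(m,\kappa,\varepsilon)$.

An episode has three phases.

1. There are $H_1$ steps with covariance $I$ and no choices.
2. There are $H_2$ steps with covariance $I$. At the first of them, the agent chooses $v\in\mathbb R^m$.
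3. The ladder follows.

The length $H_1$ makes the total equal to $H$. Put $\tau:=H_2+\bar\kappa mk_0$. The last two phases have at most $\tau$ steps, and
$$\tau\le1.1\,\vartheta H,\qquad H/2\le H-\tau\le H_1\le H,\qquad\frac{c_0}{2k_0}\ge\frac{5\kappa}\tau .\tag{7}$$

The state records the time, $v$, and the rung at which the agent has stopped, if any. The mean $\hat q_t$ is zero except at step $H$, where rung $j$ pays
$$y_0(v):=(2\kappa-1)v,\qquad y_j(v):=2\kappa v+|v|u_j\quad(j\ge1).$$
For $v\neq0$, the second formula also covers $j=0$ if we take $u_0=-v/|v|$.

The behavior policy draws $v\sim\mathcal N\big(0,\tfrac\tau{2\kappa-1}I\big)$. It ends at rung $j\ge1$ with probability
$$\nu_j(v):=\varepsilon_12^{-j}\exp\Big(-\frac{|y_j(v)|^2}{2\kappa\tau}\Big),\qquad\varepsilon_1:=\frac{\varepsilon}{10(2\kappa)^{m/2}},$$
and at rung $0$ with the remaining probability $\nu_0(v)\ge1-\varepsilon_1$. This is the Markov policy that stops at rung $j$ with conditional probability $\nu_j/\sum_{k\ge j}\nu_k$.

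### C.3 The logged labels

Subtract the first-phase noise from $Z$. Given $v$, the remainder has density
$$g(\xi\mid v)=\sum_{j=0}^K\nu_j(v)\,\phi_{S_j}(\xi-y_j(v)),$$
where $S_0=\tau I$ and $\tau I\preceq S_j\preceq\kappa\tau I$. Since $|y|^2+|\xi-y|^2\ge|\xi|^2/2$, the terms with $j\ge1$ sum to at most
$$\varepsilon_1(2\pi\tau)^{-m/2}e^{-|\xi|^2/(4\kappa\tau)}=\frac\varepsilon{10}\,\phi_{2\kappa\tau I}(\xi).$$
The average of $\phi_{\tau I}(\xi-y_0(v))$ over $v$ is $\phi_{2\kappa\tau I}(\xi)$. Therefore $g(\xi):=\mathbb E_v\,g(\xi\mid v)$ satisfies
$$\big|g(\xi)/\phi_{2\kappa\tau I}(\xi)-1\big|\le\varepsilon/10\qquad\text{for all }\xi .\tag{8}$$
Convolving with $\phi_{H_1I}$ proves the density bound in part 1, with $V=H_1+2\kappa\tau\in[H,2H]$. Integrating the cost coordinate against that bound gives $|J_g(\beta)|\le\varepsilon\sqrt V\le\sqrt H$.

### C.4 The conditioned policy climbs the ladder

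Fix any $z$ and run $\beta_z$. After the first phase, the return-to-go is $\xi\sim\mathcal N(z,H_1I)$.

By (1), the law of $v$ given $\xi$ has density $g(\xi\mid v)/g(\xi)$ relative to its behavior law. Keep only the term $j=0$ and use (8). This shows that the law dominates $1-\varepsilon/5$ times the Gaussian posterior of $v$ in the model $\xi=(2\kappa-1)v+\mathcal N(0,\tau I)$. Under that posterior,
$$2\kappa v-\xi\sim\mathcal N\Big(0,\frac{2\kappa\tau}{2\kappa-1}I\Big).$$

Let $W$ denote the running sum of the noise from the start of the second phase. There are constants $c_1,C_1>0$, depending on $(m,\kappa,\varepsilon)$ but not on $\vartheta$ or $z$, for which the following hold.

- **$E_1$:** $|\xi|\ge c_1(\sqrt H+|z|)$, with probability at least $1-\varepsilon/5$. For $|z|$ below a large multiple of $\sqrt H$, use that the density of $\xi$ is at most $(\pi H)^{-m/2}$. For larger $|z|$, use Chebyshev's inequality.
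- **$E_2$:** $|2\kappa v-\xi|\le C_1\sqrt\tau$, with probability at least $1-2\varepsilon/5$. This follows from the domination above.
- **$E_3$:** $|W|\le C_1\sqrt\tau$ at all times, with probability at least $1-\varepsilon/5$. This is Doob's inequality, since $W$ is a martingale with $\mathbb E|W|^2\le m\kappa\tau$.

By (7), for small $\vartheta$ we have on $E_1\cap E_2$
$$|v|\ge\frac{c_1}{4\kappa}\big(\sqrt H+|z|\big).\tag{9}$$
Shrinking $\vartheta$ further makes $|v|/\sqrt\tau$ exceed any prescribed constant on this event. In particular, we may assume $2C_1\sqrt\tau\le c_0|v|$.

Suppose $E_1\cap E_2$ holds, and the agent reaches the decision at rung $j$ with $|W|\le C_1\sqrt\tau$. Put $y:=(2\kappa v-\xi+W)/|v|$, so that $|y|\le c_0$. The return-to-go is $\xi-W$, and for every rung $k$,
$$\xi-W-y_k(v)=-|v|(u_k+y).$$
In (1), bound the weight of continuing from below by the weight of rung $j+1$. By (5) and (7), the probability of stopping is at most
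$$\frac{\nu_j\,\phi_{A_j}\big(|v|(u_j+y)\big)}{\nu_{j+1}\,\phi_{B_j}\big(|v|(u_{j+1}+y)\big)}\le\frac{\kappa^{m/2}2^{j+1}}{\varepsilon_1}\exp\Big(\frac{|y_{j+1}(v)|^2}{2\kappa\tau}-\frac{5\kappa|v|^2}\tau\big(|u_{j+1}|^2+j+1\big)\Big).$$
Since $|y_{j+1}(v)|^2\le8\kappa^2|v|^2(1+|u_{j+1}|^2)$, this is at most
$$\frac{\kappa^{m/2}}{\varepsilon_1}\big(2e^{-|v|^2/\tau}\big)^{j+1}.$$
Now fix $\vartheta$ so small that the sum of these bounds over $j\ge0$ is at most $\varepsilon/5$.

With probability at least $1-\varepsilon$, all three events hold and the agent ends at rung $K$. In that case,
$$\widehat Z=z+|v|u_K+(2\kappa v-\xi+W).$$
The vector $u_K$ points in the cost direction. For large $M_0$, Lemma 3 and (9) give
$$\widehat G\ge|v||u_K|-|z|-2C_1\sqrt\tau\ge c_2M^{(\gamma-1)/2}\big(\sqrt H+|z|\big),\tag{10}$$
where $c_2>0$ depends only on $(m,\kappa,\varepsilon)$.

### C.5 The expected cost

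It remains to control the negative part of $\widehat G$. For $j\ge1$, the vector $u_j$ has nonnegative coordinates. On every episode, therefore,
$$\widehat G\ge-2\kappa|v|-|\text{total noise}| .$$
The total noise has expected norm at most $\sqrt{m\kappa H}$.

By (8) and $g(\xi\mid v)\le(2\pi\tau)^{-m/2}$,
$$g(\xi\mid v)/g(\xi)\le2(2\kappa)^{m/2}e^{|\xi|^2/(4\kappa\tau)} .$$
Under $\beta$, we have $\mathbb E\,e^{|v|^2/(4\tau)}\le2^{m/2}$. Jensen's inequality then yields
$$\mathbb E^{\beta_z}\big[|v|^2\,\big|\,\xi\big]\le4\tau\log\big(2(4\kappa)^{m/2}\big)+|\xi|^2 .$$
So the negative part of $\widehat G$ has expectation at most $C_2(\sqrt H+|z|)$, where $C_2$ depends only on $(m,\kappa)$. Combining this with (10) gives
$$J_g(\beta_z)\ge\Big(\tfrac12c_2M^{(\gamma-1)/2}-C_2\Big)\big(\sqrt H+|z|\big).$$
Taking $c=c_2/4$ and enlarging $M_0$ proves part 2. ∎
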